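\documentclass[12pt,a4paper]{article}

\usepackage{amsfonts, amsmath, amssymb, amsthm}
\usepackage{caption,float}

\newcommand{\C}{{\mathbb{C}}}
\newcommand{\E}{{\mathbb{E}}}
\newcommand{\xx}{{\mathcal{X}}}
\newcommand{\hh}{{\mathcal{H}}}
\newcommand{\al}{{\alpha}}
\newcommand{\be}{{\beta}}
\newcommand{\ka}{{\kappa}}
\newcommand{\la}{{\lambda}}
\newcommand{\hT}{{\widehat{T}}}
\newcommand{\hM}{{\widehat{M}}}
\newcommand{\hf}{{\widehat{f}}}
\newcommand{\hpsi}{{\widehat{\psi}}}
\newcommand{\ra}[1]{\renewcommand{\arraystretch}{#1}}

\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\newtheorem{thm}[prop]{Theorem}
\newtheorem{lem}[prop]{Lemma}

\begin{document}

\title{Consistency of Monte Carlo wavelets: \\ a proof by the birthday problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We give an elementary proof of the convergence rate for Monte Carlo wavelets due to Kereta, Vigogna, Naumova, Rosasco and De Vito.
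First, a scalar inequality bounds the residual of any admissible filter by a power series with positive coefficients.
Then, each power is estimated by counting repeated sample indices, as in the birthday problem.
Neither a perturbation inequality for functions of operators nor a concentration theorem is used, and the Lipschitz hypothesis of the original result is not needed.
\end{abstract}

\section{Introduction}

Monte Carlo wavelets \cite{KVNRD} discretize a continuous frame of a reproducing kernel Hilbert space by drawing $N$ locations at random.
The integral operator $T$ that generates the frame is thereby replaced with an empirical operator $\hT$.
The main result on this construction \cite[Theorem 4]{KVNRD} says that a smooth signal is recovered at rate $N^{-\be/(2\be+2)}$ with high probability, where $\be$ depends on the signal and on the filters.

The original proof rests on two facts about Hilbert--Schmidt operators.
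One is that a Lipschitz function of a real variable remains Lipschitz, in Hilbert--Schmidt norm, when applied to self-adjoint operators.
The other is the concentration of $\hT$ around $T$ in that norm, which is quoted from \cite{RBD} and comes from an exponential inequality for martingales in Hilbert space \cite{Pinelis}.
The extended study \cite{DKNRV} adds Besov classes, and again relies on concentration of measure.

Here we use neither fact, and we never estimate $T-\hT$ in proving the theorem.
The norm of the reconstruction error can only grow when the residual of the filter is replaced by a larger function, so we are free to choose a convenient one.
We choose an average of the powers $(1-\la/\ka^2)^k$, where $\ka^2$ bounds the kernel and the mean of $k$ is proportional to the resolution $\tau$.
Evaluated at $\hT$, such a power is an average of products of $k$ random contractions, and each product is unbiased unless a sample index is repeated.
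Repetitions occur with frequency at most $k^2/N$, which accounts for a sampling error of order $\tau/\sqrt N$.
Apart from this count, the proof needs only spectral calculus, the binomial series, and the inequalities of Minkowski and Markov.

The ingredients have precedents.
Comparing a filter with a power of the Tikhonov residual is customary in spectral regularization, see for instance \cite{BM}.
For $\be=1$, our power series is the representation of Tikhonov regularization as a geometric average of gradient iterates, found in \cite{NR}.
That products over distinct indices are unbiased is the principle of $U$-statistics \cite{Hoeffding}, and it is applied to moments of covariance matrices in \cite{LNW,KV}.
Expanding an even moment and discarding the terms with an isolated factor is the classical proof of Khintchine's inequality.
Our contribution is to run that expansion on words of indices rather than single indices, so that one count does the work of both operator inequalities.

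Sections \ref{sec:setting} and \ref{sec:frame} recall the setting and the frame.
Section \ref{sec:filters} contains the scalar inequality.
In Section \ref{sec:consistency} we prove the consistency result, Theorem \ref{thm:main}, deferring the count to Lemma \ref{lem:birthday}.
Section \ref{sec:complements} collects two complements on which the proof does not depend.

\begin{table}[H]
\caption*{Notation} \vspace{-10pt}
\centering
\small
\ra{1.4}
\begin{tabular}{l l}
symbol & definition \\
\hline
$\langle\cdot,\cdot\rangle$ & inner product, linear in the first argument \\
$\|\cdot\|$ & norm of a vector or of an operator \\
$\|\xi\|_q$ & $(\E\|\xi\|^q)^{1/q}$, for a random vector or operator $\xi$ \\
$u\otimes u$ & the operator $f\mapsto\langle f,u\rangle u$ \\
$[N]$ & the set $\{1,\dots,N\}$ \\
\hline
\end{tabular}
\end{table}

\section{Setting} \label{sec:setting}

We work under the assumptions of \cite{KVNRD}.
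The domain $\xx$ is locally compact and second countable, and $\rho$ is a Borel probability measure on $\xx$ with full support.
The kernel $K:\xx\times\xx\to\C$ is continuous and positive semi-definite, with $K(x,x)\le\ka^2$ for some $\ka>0$.
Its reproducing kernel Hilbert space $\hh$ is separable, and $K_x=K(\cdot,x)$ has norm at most $\ka$.
Given independent samples $x_1,\dots,x_N\sim\rho$, put
$$
 T=\int_\xx K_x\otimes K_x\,d\rho(x),\qquad
 \hT=\frac1N\sum_{i=1}^N K_{x_i}\otimes K_{x_i}.
$$
Both operators are self-adjoint with spectrum in $[0,\ka^2]$, and $T$ is injective.
Signals are taken in the Sobolev class $T^\al\hh$, where $\al>0$.

Since $0\le K_x\otimes K_x\le\ka^2I$, the operators $A_i=I-\ka^{-2}K_{x_i}\otimes K_{x_i}$ are independent and identically distributed contractions.
Their expectation and their average are
\begin{equation} \label{eq:M}
 M=I-\ka^{-2}T,\qquad \hM=I-\ka^{-2}\hT .
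\end{equation}

\section{Frame reconstruction} \label{sec:frame}

Let $(g_j)_{j\ge0}$ be bounded Borel functions on $[0,\ka^2]$ with
\begin{equation} \label{eq:g}
 0\le g_j\le g_{j+1},\qquad \lim_{j\to\infty}\la g_j(\la)=1\quad\text{for }\la>0 .
\end{equation}
Set $G_0=\sqrt{g_0}$ and $G_{j+1}=\sqrt{g_{j+1}-g_j}$.
The \emph{Monte Carlo wavelets} are $\hpsi_{j,x_i}=G_j(\hT)K_{x_i}$, and the reconstruction of $f\in\hh$ at an integer resolution $\tau\ge1$ is
\begin{equation} \label{eq:rec}
 \hf_\tau=\sum_{j\le\tau}\frac1N\sum_{i=1}^N\langle f,\hpsi_{j,x_i}\rangle\hpsi_{j,x_i}.
\end{equation}
(The weight $1/N$ is omitted in the display of \cite[Theorem 4]{KVNRD}. This is a misprint, since the weight belongs to the frame operators defined and estimated there.)

The $j$-th term of \eqref{eq:rec} equals $G_j(\hT)\hT G_j(\hT)f$, so the sum telescopes to $\hT g_\tau(\hT)f$.
In terms of the \emph{residual} $r_\tau(\la)=1-\la g_\tau(\la)$, this reads
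\begin{equation} \label{eq:error}
 f-\hf_\tau=r_\tau(\hT)f .
\end{equation}

\section{Domination of spectral filters} \label{sec:filters}

By \eqref{eq:g} we have $0\le r_j\le1$.
The family $(g_j)$ has \emph{qualification} $\overline\nu\in(0,\infty]$ if for each $\nu>0$ there is $Q_\nu\ge1$ such that
$$
 \la^\nu r_j(\la)\le Q_\nu\, j^{-\min\{\nu,\overline\nu\}}\qquad \la\in[0,\ka^2],\ j\ge1 .
$$
We assume this from now on, and write $\be=\min\{\al,\overline\nu\}$ and $Q=Q_\be$.
Then $r_\tau(\la)\le Q\max\{1,\tau\la\}^{-\be}$, whence
\begin{equation} \label{eq:dom}
 0\le r_\tau\le 2^\be Q\,\phi_\tau,\qquad\text{where}\quad \phi_\tau(\la)=(1+\tau\la)^{-\be}.
\end{equation}

In the variable $z=1-\la/\ka^2$, and with $s=\ka^2\tau$, the function $\phi_\tau$ becomes $(1+s-sz)^{-\be}$.
Its binomial series in $z$ has positive coefficients $a_k$ and radius of convergence $1+1/s>1$.
Differentiating at $z=1$ gives the last identity in
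\begin{equation} \label{eq:series}
 \phi_\tau(\la)=\sum_{k\ge0}a_k(1-\la/\ka^2)^k,\qquad a_k>0,\qquad \sum_{k\ge0}k\,a_k=\be\ka^2\tau .
\end{equation}

\section{Consistency} \label{sec:consistency}

We replace $r_\tau$ by $\phi_\tau$ first, and only afterwards separate approximation from sampling.
With the steps in this order, the regularity of the filter plays no role.

\begin{prop}[Approximation error] \label{prop:approximation}
For every $f\in T^\al\hh$ and every choice of samples,
$$
 \|f-\hf_\tau\|\le 2^\be Q\Big(\|T^{-\al}f\|\,\ka^{2(\al-\be)}\tau^{-\be}+\|\phi_\tau(\hT)f-\phi_\tau(T)f\|\Big).
$$
\end{prop}
\begin{proof}
By \eqref{eq:error}, \eqref{eq:dom} and the spectral theorem, $\|f-\hf_\tau\|\le2^\be Q\|\phi_\tau(\hT)f\|$.
Add and subtract $\phi_\tau(T)f$, and bound its norm using $\la^\al\phi_\tau(\la)\le\ka^{2(\al-\be)}\tau^{-\be}$ on $[0,\ka^2]$.
\end{proof}

\begin{prop}[Sampling error] \label{prop:sampling}
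Fix $f\in\hh$ and $t>0$. With probability higher than $1-2e^{-t}$,
$$
 \|\phi_\tau(\hT)f-\phi_\tau(T)f\|\le16\,\be\ka^2\tau\sqrt{t/N}\,\|f\| .
$$
\end{prop}
\begin{proof}
The claim is void for $t<1/2$, so we may assume that $p=\lceil t\rceil\le2t$.
By \eqref{eq:M}, \eqref{eq:series}, Minkowski's inequality and Lemma \ref{lem:birthday},
$$
 \|\phi_\tau(\hT)f-\phi_\tau(T)f\|_{2p}
 \le\sum_{k\ge1}a_k\|\hM^kf-M^kf\|_{2p}
 \le4\be\ka^2\tau\sqrt{ep/N}\,\|f\| .
$$
By Markov's inequality, a random variable exceeds $\sqrt e$ times its $L^{2p}$ norm with probability at most $e^{-p}\le e^{-t}$.
Finally, $4e\sqrt2<16$.
\end{proof}

The two bounds give \cite[Theorem 4]{KVNRD} with explicit constants, and without the hypothesis that $\la\mapsto\la g_j(\la)$ be Lipschitz.

\begin{thm} \label{thm:main}
Let $(g_j)$ satisfy \eqref{eq:g} and have qualification $\overline\nu$.
Let $\al>0$, $\be=\min\{\al,\overline\nu\}$ and $\tau=\lfloor N^{\frac1{2\be+2}}\rfloor$.
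For each $f\in T^\al\hh$ and $t>0$, with probability higher than $1-2e^{-t}$,
$$
 \|f-\hf_\tau\|\le 2^\be Q\,\|T^{-\al}f\|\Big(2^\be\ka^{2(\al-\be)}+16\,\be\,\ka^{2\al+2}\sqrt t\Big)N^{-\frac{\be}{2\be+2}} .
$$
\end{thm}
\begin{proof}
Insert Proposition \ref{prop:sampling} into Proposition \ref{prop:approximation}, and use $\|f\|\le\ka^{2\al}\|T^{-\al}f\|$ together with $\frac12N^{\frac1{2\be+2}}\le\tau\le N^{\frac1{2\be+2}}$.
\end{proof}

The theorem applies to the four families considered in \cite{KVNRD}, and also to discontinuous filters such as the last one in Table \ref{tab:g}.

\begin{table}[H]
\caption{} \vspace{-10pt}
\label{tab:g}
\centering
\small
\ra{1.4}
\begin{tabular}{l c c}
\multicolumn{1}{c}{method} & $r_j(\la)$ & $\be$ \\
\hline
Tikhonov regularization & $(1+j\la)^{-1}$ & $\min\{\al,1\}$ \\
Iterated Tikhonov & $(1+j\la)^{-m}$ & $\min\{\al,m\}$ \\
Landweber iteration, $0<\gamma\le\ka^{-2}$ & $(1-\gamma\la)^j$ & $\al$ \\
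Asymptotic regularization & $e^{-j\la}$ & $\al$ \\
Spectral cut-off & $\mathbf 1_{\{j\la<1\}}$ & $\al$ \\
\hline
\end{tabular}
\end{table}

\section{Complements} \label{sec:complements}

Lemma \ref{lem:birthday} does not rest on a hidden concentration of $\hM$ around $M$, since it holds in cases where there is none.
For example, let the $A_i$ be diagonal operators on $\ell^2$ whose diagonal entries are independent fair bits.
The lemma applies with $M=I/2$.
Yet $\|\hM-M\|=1/2$ almost surely for every $N$, because some diagonal entry vanishes in all of $A_1,\dots,A_N$.

Theorem \ref{thm:main}, like the original statement, fixes the signal before the samples are drawn.
The proof in \cite{KVNRD} yields slightly more, namely one event that serves all signals.
Our count gives this as well, with the constants above.
Run the proof of Lemma \ref{lem:birthday} with $k=1$ on the vectors $\xi_i=A_i-M=\ka^{-2}(T-K_{x_i}\otimes K_{x_i})$, which are independent, centered and of norm at most $2$ in the space of Hilbert--Schmidt operators.
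This gives $\|\hM-M\|_{2p}\le4\sqrt{ep/N}$.
Moreover,
$$
 \|\hM^k-M^k\|=\Big\|\sum_{\ell=0}^{k-1}\hM^{k-1-\ell}(\hM-M)M^\ell\Big\|\le k\|\hM-M\| .
$$
The proof of Proposition \ref{prop:sampling} then bounds the operator norm of $\phi_\tau(\hT)-\phi_\tau(T)$, on an event that does not involve $f$.

\section*{Lemmata}

Only one lemma is required.
Measurability and expectations of random operators are understood vector by vector.

\begin{lem}[Birthday bound] \label{lem:birthday}
Let $A_1,\dots,A_N$ be independent and identically distributed random operators on a separable Hilbert space, with $\|A_i\|\le1$.
Let $M=\E A_1$ and $\hM=\frac1N\sum_iA_i$.
Then, for every vector $f$ and all integers $k,p\ge1$,
$$
 \|\hM^kf-M^kf\|_{2p}\le4k\sqrt{ep/N}\,\|f\| .
$$
\end{lem}
\begin{proof}
Assume $\|f\|=1$.
To a word $w=(i_1,\dots,i_k)\in[N]^k$ attach the vector
$$
 \xi_w=A_{i_1}\cdots A_{i_k}f-M^kf .
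$$
We have $\|\xi_w\|\le2$, and by independence $\E\xi_w=0$ if the letters of $w$ are distinct.
The average of $\xi_w$ over all words is $\hM^kf-M^kf$.
Hence, with $n=2pk$,
$$
 \E\|\hM^kf-M^kf\|^{2p}
 =\frac1{N^n}\sum_{w_1,\dots,w_{2p}}\E\big[\langle\xi_{w_1},\xi_{w_2}\rangle\cdots\langle\xi_{w_{2p-1}},\xi_{w_{2p}}\rangle\big],
$$
and each term of the sum has modulus at most $4^p$.

Read $w_1\cdots w_{2p}$ as one string of $n$ letters, and call a position a \emph{repeat} if its letter has occurred earlier.
Suppose there are fewer than $p$ repeats.
The repeats and the first occurrences of their letters then fill fewer than $2p$ positions, so some word $w_\ell$ contains none of these positions.
Every letter of $w_\ell$ occurs just once in the whole string.
Thus $\xi_{w_\ell}$ is centered and independent of the family of the other $2p-1$ vectors, and the term vanishes.

In a uniformly random string, each position is a repeat with probability at most $n/N$, whatever the earlier letters are.
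The proportion of strings with at least $p$ repeats is therefore at most
$$
 \binom np\Big(\frac nN\Big)^p\le\Big(\frac{en^2}{pN}\Big)^p=\Big(\frac{4ek^2p}{N}\Big)^p .
$$
Multiply by $4^p$ and take the $2p$-th root.
\end{proof}

\begin{thebibliography}{9}

\bibitem{BM}
G.~Blanchard and N.~M\"ucke.
Optimal rates for regularization of statistical inverse learning problems.
\emph{Found. Comput. Math.}, 18:971--1013, 2018.

\bibitem{DKNRV}
E.~De~Vito, Z.~Kereta, V.~Naumova, L.~Rosasco, and S.~Vigogna.
Construction and Monte Carlo estimation of wavelet frames generated by a reproducing kernel.
arXiv:2006.09870, 2020.

\bibitem{Hoeffding}
W.~Hoeffding.
A class of statistics with asymptotically normal distribution.
\emph{Ann. Math. Statist.}, 19:293--325, 1948.

\bibitem{KVNRD}
Z.~Kereta, S.~Vigogna, V.~Naumova, L.~Rosasco, and E.~De~Vito.
Monte Carlo wavelets: a randomized approach to frame discretization.
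arXiv:1903.06594, 2019.

\bibitem{KV}
W.~Kong and G.~Valiant.
Spectrum estimation from samples.
\emph{Ann. Statist.}, 45:2218--2247, 2017.

\bibitem{LNW}
Y.~Li, H.~L.~Nguyen, and D.~P.~Woodruff.
On sketching matrix norms and the top singular vector.
In \emph{ACM--SIAM Symposium on Discrete Algorithms}, 2014.

\bibitem{NR}
G.~Neu and L.~Rosasco.
Iterate averaging as regularization for stochastic gradient descent.
In \emph{Conference on Learning Theory}, PMLR 75, 2018.

\bibitem{Pinelis}
I.~Pinelis.
Optimum bounds for the distributions of martingales in Banach spaces.
\emph{Ann. Probab.}, 22:1679--1706, 1994.

\bibitem{RBD}
L.~Rosasco, M.~Belkin, and E.~De~Vito.
On learning with integral operators.
\emph{J. Mach. Learn. Res.}, 11:905--934, 2010.

\end{thebibliography}

\end{document}
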